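# A SHORT CONVERGENCE PROOF FOR THE VISCOSITY ITERATION METHOD FOR VARIATIONAL INCLUSIONS, EQUILIBRIA AND FIXED POINTS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Zeng and Zhao gave a necessary and sufficient condition for a viscosity iteration on a finite dimensional Hadamard manifold to converge to a common solution of countably many variational inclusions, an equilibrium problem and a fixed-point problem. We give a short, self-contained proof of their theorem. It needs no comparison of consecutive iterates, and curvature enters only through the law of cosines. We keep their assumptions on the viscosity weights, the nonexpansivity of the forward steps and the zero set of the limiting inclusion. Their summability conditions on the vector fields and the step sizes turn out to be unnecessary: it suffices that the fields converge pointwise and that the step sizes stay in a compact subinterval of $(0,\infty)$.

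**Keywords.** Viscosity iteration method; Variational inclusion; Equilibrium problem; Monotone vector field; Nonexpansive mapping; Hadamard manifold.

## 1. Introduction

The theory of variational inequalities goes back to the 1960s, notably to Hartman and Stampacchia [13], and was carried over to Hadamard manifolds by Németh [18]. A standard way to select one solution of such a problem is the anchored iteration of Halpern [12] and Wittmann [24], or its viscosity form due to Moudafi [17].

Let $C$ be a nonempty closed geodesic convex subset of a finite dimensional Hadamard manifold $\mathcal M$. The equilibrium problem for $\Phi:C\times C\to\mathbf R$ asks for a point of
$$\mathrm{EP}(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \ \forall y\in C\}.$$
This problem and its resolvent $T_r^\Phi$ were studied in [9, 23]. Halpern-type and viscosity methods on $\mathcal M$ for fixed-point and inclusion problems appear in [1, 2, 11]. Chang et al. [8] combined an equilibrium problem with a fixed-point problem and finitely many inclusions.

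Recently, Ceng, Zeng and Zhao [7] considered the set
$$\Omega:=\mathrm{Fix}(S)\cap\mathrm{EP}(\Phi)\cap\bigcap_{i=0}^\infty(A_i+B)^{-1}0,\tag{1.1}$$
where $S:C\to C$ is nonexpansive, $B$ is a maximal monotone vector field and the $A_i$ are continuous monotone vector fields. For a contraction $f:C\to C$ and $x_0\in C$, their algorithm is
$$\begin{cases}u_n=J^B_{\lambda_n}\exp_{x_n}(-\lambda_nA_nx_n),\\ x_{n+1}=\exp_{f(x_n)}(1-\alpha_n)\exp^{-1}_{f(x_n)}(T_r^\Phi Su_n)\quad\forall n\ge0,\end{cases}\tag{1.2}$$
with weights satisfying
$$\{\alpha_n\}\subset(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.3}$$
Under the further assumptions recalled in Corollary 3.4, they proved that $\{x_n\}$ converges to the point $x^*=P_\Omega f(x^*)$ if and only if $d(x_n,u_n)\to0$.

Their proof follows the classical route through $d(x_{n+1},x_n)\to0$. That step requires comparing resolvents with different parameters, and it uses summability conditions on $\{\lambda_n\}$ and, following Aoyama et al. [3], on $\{A_n\}$. The step can be avoided for mappings with a strict decrease property (see, e.g., [4]), but here $S$ may be an isometry.

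The purpose of this paper is to prove the theorem without that step. When $d(x_n,u_n)\to0$, the iterates form an approximate orbit of a single nonexpansive mapping whose fixed-point set is $\Omega$. Along such an orbit, the one troublesome term of the basic recursion is bounded by a telescoping difference plus a small constant. Summation by parts then finishes the proof.

The telescoping bound comes from Browder's approximants [6] (see [14] for CAT(0) spaces). They were used in this way by Shioji and Takahashi [21] and, in CAT(0) spaces, by Saejung [19], whose arguments are the closest to ours. Both remove the telescoping term with a Banach limit and then need $d(x_{n+1},x_n)\to0$; see [15] for a version without Banach limits. We instead absorb the term into the quantity being estimated, as in the perturbed Lyapunov function method of stochastic approximation [5].

## 2. Preliminaries

We use the following textbook facts [20]. Closed bounded subsets of $\mathcal M$ are compact, and any two points are joined by a unique geodesic. The map $(x,y)\mapsto\exp_x^{-1}y\in T\mathcal M$ is continuous, and $\|\exp_x^{-1}y\|=d(x,y)$. Let $\mathcal R$ be the Riemannian metric and put
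$$\langle a,b\rangle_x:=\mathcal R(\exp_x^{-1}a,\exp_x^{-1}b).$$
The law of cosines [20, Proposition 4.5] states that
$$d^2(x,a)+d^2(x,b)-2\langle a,b\rangle_x\le d^2(a,b),\tag{2.1}$$
that is, $\|\exp_x^{-1}a-\exp_x^{-1}b\|\le d(a,b)$.

For $t\in(0,1)$, write $ta\oplus(1-t)z:=\exp_a(1-t)\exp_a^{-1}z$. This point $x$ satisfies
$$d(x,z)=t\,d(a,z),\qquad t\exp_x^{-1}a+(1-t)\exp_x^{-1}z=0.\tag{2.2}$$
The metric projection onto a nonempty closed geodesic convex set $D$ is characterized as follows [22]:
$$x=P_Da\iff x\in D\ \text{ and }\ \langle a,y\rangle_x\le0\quad\forall y\in D.\tag{2.3}$$

The fixed-point set of a nonexpansive $G:C\to C$ is closed and geodesic convex. Indeed, if $x$ lies on the geodesic between fixed points $a$ and $z$, then $d(a,Gx)\le d(a,x)$ and $d(Gx,z)\le d(x,z)$, which forces $Gx=x$.

A vector field $B:C\to2^{T\mathcal M}$ is *monotone* if $\mathcal R(u,\exp_x^{-1}y)+\mathcal R(v,\exp_y^{-1}x)\le0$ whenever $u\in Bx$ and $v\in By$. A bifunction $\Phi$ is *monotone* if $\Phi(x,y)+\Phi(y,x)\le0$ on $C\times C$. For $\lambda,r>0$, their resolvents are
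$$J_\lambda^B(a)=\{x\in C:\lambda^{-1}\exp_x^{-1}a\in Bx\},$$
$$T_r^\Phi(a)=\{x\in C:\langle a,y\rangle_x\le r\Phi(x,y)\ \ \forall y\in C\}.$$

The next two lemmas are elementary, and the second is well known [9, 16]. We include their proofs.

**Lemma 2.1.** *For all $x,y,a,b\in\mathcal M$,*
$$d^2(x,y)\le d(x,y)\,d(a,b)+\langle a,y\rangle_x+\langle b,x\rangle_y.\tag{2.4}$$
*If $x=ta\oplus(1-t)z$, then*
$$d^2(x,y)\le d(x,y)\,[\,t\,d(a,b)+(1-t)\,d(z,y)\,]+t\langle b,x\rangle_y.\tag{2.5}$$
*Moreover, $z\mapsto ta\oplus(1-t)z$ is $(1-t)$-Lipschitz.*

*Proof.* Adding (2.1) at the vertices $x$ and $y$ of the triangle $x,y,a$ gives $d^2(x,y)\le\langle a,y\rangle_x+\langle a,x\rangle_y$. By (2.1) and the Cauchy–Schwarz inequality, $\langle a,x\rangle_y\le\langle b,x\rangle_y+d(a,b)\,d(x,y)$. This proves (2.4).

Now add (2.4) for the pairs $(a,b)$ and $(z,w)$, with weights $t$ and $1-t$. The terms based at $x$ cancel by (2.2). Taking $w=y$ gives (2.5). Taking $b=a$ and $y=ta\oplus(1-t)w$ cancels the terms based at $y$ too, and gives $d(x,y)\le(1-t)\,d(z,w)$. □

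**Lemma 2.2.** *Let $Q$ be $P_D$, $J_\lambda^B$ or $T_r^\Phi$, with $B$ and $\Phi$ monotone. On its domain, $Q$ is single-valued and nonexpansive, and*
$$d^2(Qa,p)+d^2(Qa,a)\le d^2(a,p)\qquad\forall p\in\mathrm{Fix}(Q).\tag{2.6}$$

*Proof.* Let $x\in Qa$ and $y\in Qb$. In each case $\langle a,y\rangle_x+\langle b,x\rangle_y\le0$, by (2.3) or by monotonicity. So (2.4) gives $d(x,y)\le d(a,b)$. For $b=y=p$ we have $\langle a,p\rangle_x\le0$, and (2.6) follows from (2.1). □

## 3. Algorithms and Convergence Criteria

Throughout this section we assume the following.

**(H1)** $f:C\to C$ is a contraction with coefficient $\delta\in(0,1)$, and $S:C\to C$ is nonexpansive.

**(H2)** $\Phi$ is a monotone bifunction, and $B$ is a monotone vector field on $C$ whose graph is closed in $T\mathcal M$.

**(H3)** The vector fields $A_n:C\to T\mathcal M$ converge pointwise to $A$, and
$$K:=\bigcap_{n=0}^\infty(A_n+B)^{-1}0=(A+B)^{-1}0.$$

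**(H4)** $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and each mapping $x\mapsto\exp_x(-\lambda_nA_nx)$ is nonexpansive on $C$.

**(H5)** The mappings in (1.2), namely $T_r^\Phi$ and $G_nx:=J^B_{\lambda_n}\exp_x(-\lambda_nA_nx)$, are defined on $C$. The set $\Omega$ in (1.1) is nonempty.

By Lemma 2.2, $T_r^\Phi$ and $G_n$ are nonexpansive self-mappings of $C$. The definitions of the resolvents give $\mathrm{Fix}(T_r^\Phi)=\mathrm{EP}(\Phi)$ and $\mathrm{Fix}(G_n)=(A_n+B)^{-1}0$. Hence $K$ and $\Omega$ are nonempty, closed and geodesic convex. The contraction $P_\Omega f$ therefore has a unique fixed point $x^*$.

**Lemma 3.1.** *The mapping $F:=T_r^\Phi SP_K:C\to C$ is nonexpansive, and $\mathrm{Fix}(F)=\Omega$.*

*Proof.* Only the inclusion $\mathrm{Fix}(F)\subset\Omega$ needs an argument. Let $w=Fw$, $w'=P_Kw$ and $p\in\Omega$. Applying (2.6) to $T_r^\Phi$ and to $P_K$, we get
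$$d^2(w,p)+d^2(w,Sw')\le d^2(Sw',p)\le d^2(w',p)\le d^2(w,p)-d^2(w,w').$$
Thus $w=w'=Sw'=T_r^\Phi w$, and so $w\in\Omega$. □

**Lemma 3.2.** *Let $q\in C$ and $p=P_\Omega q$. Let $\{x_n\}\subset C$ be bounded, with $d(x_{n+1},Fx_n)\to0$. For each $\varepsilon>0$ there is a bounded sequence $\{b_n\}\subset[0,\infty)$ such that*
$$2\langle q,x_{n+1}\rangle_p\le b_n-b_{n+1}+\varepsilon\qquad\text{for all large }n.$$

*Proof.* For $t\in(0,1)$, Lemma 2.1 and Banach's principle give $y_t\in C$ with $y_t=tq\oplus(1-t)Fy_t$. Since $d(Fy_t,p)\le d(y_t,p)$, inequality (2.5) with $x=y_t$, $y=p$ and $a=b=q$ yields
$$d^2(y_t,p)\le\langle q,y_t\rangle_p.$$
So $\{y_t\}$ is bounded, and $d(y_t,Fy_t)=t\,d(q,Fy_t)\to0$ as $t\to0$. Any cluster point $w$ of $y_t$ as $t\to0$ thus lies in $\Omega$, and $d^2(w,p)\le\langle q,w\rangle_p\le0$ by (2.3). Hence $y_t\to p$.

By uniform continuity on compact sets, we can fix $t$ so that $y:=y_t$ satisfies $|\langle q,x_n\rangle_p-\langle q,x_n\rangle_y|\le\varepsilon/4$ for all $n$. Put $s=t/(1-t)$. By (2.2), $\exp_y^{-1}Fy=-s\exp_y^{-1}q$, so (2.1) at the vertex $y$ gives
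$$\begin{aligned}d^2(x_{n+1},y)+2s\langle q,x_{n+1}\rangle_y&\le d^2(x_{n+1},Fy)\\&\le[\,d(x_{n+1},Fx_n)+d(x_n,y)\,]^2=d^2(x_n,y)+o(1).\end{aligned}$$
Take $b_n=d^2(x_n,y)/s$. □

**Theorem 3.3.** *Assume* (H1)–(H5) *and* (1.3). *For any $x_0\in C$, the sequences defined by* (1.2) *satisfy*
$$x_n\to x^*\iff d(x_n,u_n)\to0,$$
*where $x^*\in\Omega$ is the unique point with $x^*=P_\Omega f(x^*)$.*

*Proof.* Put $q=f(x^*)$, $c=1-\delta$, $d_n=d(x_n,x^*)$ and $z_n=T_r^\Phi Su_n$. Since $G_n$, $S$ and $T_r^\Phi$ are nonexpansive and fix $x^*$,
$$d(z_n,x^*)\le d(u_n,x^*)\le d_n.$$
In particular $d(x_n,u_n)\le2d_n$, which proves necessity. For sufficiency, assume that $d(x_n,u_n)\to0$.

**Step 1.** *The sequence $\{x_n\}$ is bounded, and*
$$d_{n+1}^2\le(1-c\alpha_n)\,d_n^2+2\alpha_n\langle q,x_{n+1}\rangle_{x^*}.\tag{3.1}$$

Apply (2.5) to $x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)z_n$, with $y=x^*$ and $b=q$. This gives
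$$d_{n+1}^2\le(1-c\alpha_n)\,d_nd_{n+1}+\alpha_n\langle q,x_{n+1}\rangle_{x^*}.$$
Now (3.1) follows from $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$. The same display and the Cauchy–Schwarz inequality give $d_{n+1}\le(1-c\alpha_n)d_n+\alpha_nd(q,x^*)$. By induction, $d_n\le\max\{d_0,\,d(q,x^*)/c\}$.

**Step 2.** *We have $d(x_{n+1},Fx_n)\to0$.*

Let $w$ be a cluster point of $\{x_n\}$. Choose a subsequence with $x_{n_j}\to w$ and $\lambda_{n_j}\to\lambda>0$, and put $w_j=G_{n_j}w$. Then $d(w_j,u_{n_j})\le d(w,x_{n_j})$, so $w_j\to w$. The vectors
$$\lambda_{n_j}^{-1}\exp_{w_j}^{-1}\big(\exp_w(-\lambda_{n_j}A_{n_j}w)\big)\in Bw_j$$
therefore converge to $-Aw$. As the graph of $B$ is closed, $w\in(A+B)^{-1}0=K$. By compactness, $d(x_n,P_Kx_n)\to0$. Consequently,
$$\begin{aligned}d(x_{n+1},Fx_n)&\le d(x_{n+1},z_n)+d(u_n,P_Kx_n)\\&\le\alpha_nd(f(x_n),z_n)+d(u_n,x_n)+d(x_n,P_Kx_n)\to0.\end{aligned}$$

**Step 3.** *We have $d_n\to0$.*

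Fix $\varepsilon>0$, take $\{b_n\}$ from Lemma 3.2 with $p=x^*$, and set
$$V_n=d_n^2+\alpha_nb_n-2\varepsilon/c,\qquad e_n=|\alpha_{n+1}-\alpha_n|\,b_{n+1}.$$
By (1.3), $\sum_ne_n<\infty$, and $c\alpha_nb_n\le\varepsilon$ for large $n$. Hence (3.1) and Lemma 3.2 give, for large $n$,
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n(c\alpha_nb_n-\varepsilon)+e_n\le(1-c\alpha_n)V_n+e_n.$$
Iterating from a large index $m$, as in the usual sequence lemma [25], we obtain
$$V_n\le V_m\prod_{k=m}^{n-1}(1-c\alpha_k)+\sum_{k\ge m}e_k\qquad\forall n>m.$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup_nV_n\le0$. Thus $\limsup_nd_n^2\le2\varepsilon/c$ for every $\varepsilon>0$. □

We now check that Theorem 3.3 contains the result of [7] in full.

**Corollary 3.4** ([7, Theorem 3.4]). *Assume* (H1), (1.3), *$\Omega\neq\emptyset$, and the following.*

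(a) *$B$ is maximal monotone, each $A_i$ is continuous and monotone, and $J_\lambda^B\exp_I(-\lambda A_i)$ is a mapping on $C$ for $\lambda>0$.*

(b) *$\sum_n\sup_{x\in D}d(A_nx,A_{n-1}x)<\infty$ for every bounded $D\subset C$, and $Ax:=\lim_nA_nx$ satisfies $(A+B)^{-1}0=\bigcap_n(A_n+B)^{-1}0$.*

(c) *$\Phi$ is monotone and satisfies the other conditions among* (A1)–(A5) *of* [7]. *Its resolvent $T_r^\Phi:\mathcal M\to C$ satisfies $\mathrm{Fix}(T_r^\Phi S)=\mathrm{Fix}(S)\cap\mathrm{Fix}(T_r^\Phi)$.*

(d) *There are $\rho\in[0,1)$ and $\kappa,\xi>0$ such that*
$$d(\exp_x(-\lambda Ux),\exp_y(-\mu Vy))\le(1-\rho)d(x,y)+\kappa|\lambda-\mu|+\xi\,d(Uy,Vy)$$
*for all $x,y\in C$, $U,V\in\{A_i\}$ and $\lambda,\mu\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$.*

(e) *$\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]$ and $\sum_n|\lambda_n-\lambda_{n-1}|/\lambda_n<\infty$.*

*Then the sequences* (1.2) *satisfy $x_n\to x^*=P_\Omega f(x^*)$ if and only if $d(x_n,u_n)\to0$.*

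*Proof.* Condition (H3) is part of (b), and (H5) is assumed. For (H4), take $U=V=A_n$ and $\lambda=\mu=\lambda_n$ in (d). For (H2), the monotonicity inequality passes to limits, so the closure of the graph of $B$ is monotone. By maximality, the graph is closed. □

In [7], maximality is tested only at points of the domain of $B$, and $J^B_\lambda$ is used as a mapping on all of $\mathcal M$. The graph is closed under that convention too, since it equals $\{(x,v):J_1^B(\exp_xv)=x\}$ and $J_1^B$ is continuous.

**Remark 3.5.** The argument differs from that of [7] in the following respects.

(i) No estimate of $d(x_{n+1},x_n)$ or $d(u_n,u_{n-1})$ is made. We therefore need neither the dependence of $J_\lambda^B$ on $\lambda$ nor the uniform convergence of $\{A_n\}$.

(ii) The single inequality (2.5) gives both the boundedness of $\{x_n\}$ and the recursion (3.1). It replaces the comparison triangles and the auxiliary sequence of [7, Step 5].

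(iii) Several hypotheses are not used: the series conditions in (b) and (e), the fixed-point identity in (c), and all of (d) except the nonexpansivity of the forward steps. Conditions (A1) and (A3)–(A5) serve only to ensure that $T_r^\Phi$ has values [9, 23].

(iv) The criterion $d(x_n,u_n)\to0$ cannot be dropped from Theorem 3.3. Take $\mathcal M=C=\mathbf R$, $B=0$, $\Phi=0$, $A_nx=2x$, $\lambda_n=1$, $S=-I$, $f\equiv1$ and $x_0=1$. Then $\Omega=\{0\}$, while $x_n=1$ and $u_n=-1$ for all $n$.

## 4. Applications

In this section, $f$ is a contraction of $C$, and $\Phi$ is monotone with $T_r^\Phi$ defined on $C$. The weights satisfy (1.3), and $\{\lambda_n\}$ is any sequence in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Both results follow from Theorem 3.3 with $S=I$.

**4.1. Minimization problems on Hadamard manifolds.** Let $C=\mathcal M$, and let $g:\mathcal M\to\mathbf R$ be continuous and geodesic convex. By the subgradient inequality, $\partial g$ is monotone, has closed graph, and has the minimizers of $g$ as its zeros. Its resolvent is defined on $\mathcal M$ [10]. Take $A_n=0$ and $B=\partial g$.

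**Corollary 4.1.** *Suppose that $\Omega=\operatorname{argmin}g\cap\mathrm{EP}(\Phi)\ne\emptyset$. For $x_0\in\mathcal M$, let*
$$u_n=J_{\lambda_n}^{\partial g}x_n,\qquad x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)T_r^\Phi u_n.$$
*Then $x_n\to x^*=P_\Omega f(x^*)$ if and only if $d(x_n,u_n)\to0$.*

**4.2. Variational inequalities on Hadamard manifolds.** Let $B$ be the normal cone,
$$Bx=\{v\in T_x\mathcal M:\mathcal R(v,\exp_x^{-1}y)\le0\ \ \forall y\in C\}\qquad(x\in C).$$
It is monotone with closed graph, and $J_\lambda^B=P_C$ by (2.3). For a vector field $A$ on $C$, the set $(A+B)^{-1}0$ is the solution set $\mathrm{VI}(C,A)$ of Németh's variational inequality [18]. Take $A_n=A$.

**Corollary 4.2.** *Suppose that each mapping $x\mapsto\exp_x(-\lambda_nAx)$ is nonexpansive on $C$, and that $\Omega=\mathrm{VI}(C,A)\cap\mathrm{EP}(\Phi)\neq\emptyset$. For $x_0\in C$, let*
$$u_n=P_C\exp_{x_n}(-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)T_r^\Phi u_n.$$
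*Then $x_n\to x^*=P_\Omega f(x^*)$ if and only if $d(x_n,u_n)\to0$.*
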